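# A Subdivision based Semismooth Newton Method for All Bounded K-K-T Points of Randomly Perturbed Bilinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a global and quantitative version of the convergence theorem of He, Liu and Wang for their semismooth Newton method. The problems considered have $p$ bilinear inequality constraints and two blocks of variables of sizes $n\le m$. The costs and the constant terms of the constraints are assumed to be independent random variables with bounded unimodal densities. Let $\Gamma$ bound the dimensions, the other coefficients, the densities and the parameters of the method. With probability at least $1-\eta$, a subdivision procedure solves $\Gamma^{O(n)}\eta^{-1}\log(2/\eta)$ linear programs and returns starting points from which the Newton method converges quadratically, with unit steps, to every K-K-T point whose primal and dual entries are bounded by $\Gamma$. No constraint qualification, second order condition or initial guess is required. The bound is polynomial for fixed $n$, although the unperturbed minimization problem is NP-hard for $n=1$. Examples show that the exponent must be linear in $n$ and that the randomness cannot be dropped.

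MR Subject Classification: 90C26, 90C30, 68Q25.

Keywords: semismooth Newton method, bilinear programming, augmented Lagrangian, global convergence, smoothed analysis.

## §1 Introduction

A bilinear program has two blocks of variables and is linear in each block separately. Its feasible set may be disconnected, and it may have many local minimizers. These difficulties arise even when one block is a single variable, since minimizing the product of two variables over a polyhedron is NP-hard (see [14]).

Several kinds of methods apply to such problems. Cutting planes and branch and bound look for a global minimizer (see [2, 13]). For quadratic programs with few nonconvex directions, a grid in those directions gives an $\varepsilon$-approximate solution at a cost polynomial in $1/\varepsilon$ (see [21]). Newton-type methods converge quadratically under weak conditions, such as noncriticality of the multiplier, but they must be started near a solution (see [10]). Finding an exact K-K-T point is CLS-hard already for box constrained quadratic programs, and this hardness has recently been carried over to bilinear objectives (see [3, 9]).

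This paper is concerned with the problem

$$\begin{array}{ll}\min & c^Tx+d^Ty\\ \text{s.t.} & g_i(x,y)=\alpha_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le 0,\quad i=1,\dots,p,\end{array}\tag{1}$$

where $x\in\Re^n$, $y\in\Re^m$ and $1\le n\le m$. He, Liu and Wang [11] used the augmented Lagrangian to write its K-K-T conditions as a semismooth equation, and they applied a damped Newton method to that equation. Their Theorem 3.1 gives superlinear convergence to a K-K-T point that satisfies the linear independence constraint qualification and the strong second order sufficient condition, provided the penalty parameter exceeds a threshold. Its proof needs an iterate close to that point, and Example 4.1 below shows that the theorem has to be read locally. It does not say how close the iterate must be or how to find one.

We answer both questions in the setting of smoothed analysis [19]. Only $c$, $d$ and $\alpha$ are random, and the search is confined to a prescribed cube in the primal-dual space. With high probability, the regularity assumptions of [11] then hold at all local minimizers whose K-K-T points lie in the cube. Moreover, every K-K-T point in the cube has a ball of quadratic convergence of explicit radius, and a subdivision procedure finds a suitable starting point for each of them. The penalty parameter needs no threshold. The reciprocal of the radius and the cost of the procedure are exponential only in $n$, the size of the smaller block. As a consequence, for fixed $n$ and bounded costs, a bounded global minimizer is computed with high probability by polynomially many linear programs, followed by Newton runs of length $O(\log\log(1/\varepsilon))$.

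The closest earlier results known to us are the following. Spingarn and Rockafellar [20] proved that the regularity conditions hold for almost all perturbations of this kind, without estimates. Quantitative Sard theorems [23] and the smoothed analysis of grid methods for real polynomial systems [6] give estimates that are exponential in the total number of unknowns, which here is $n+m+p$. Smoothed polynomial bounds for exact optimization are known for certain discrete problems [5] and for low-rank quasi-concave objectives over integral polytopes [12]. Neither result covers bilinear constraints. Our main new tool is Proposition 3.3, which bounds the covering number of the approximate K-K-T points at all small scales, with an exponent independent of $m$ and $p$.

Several ingredients are borrowed. Proposition 3.3 rests on Minty's parametrization of a monotone operator [15], which was used in [1] to estimate the area of monotone graphs. Combining exclusion tests with a Newton-Kantorovich test is standard in interval analysis (see [18]), where the accumulation of undiscarded boxes is known as the cluster problem [7]. The randomly shifted grid is taken from [4], and deleting one constraint to expose its randomness is in the spirit of [5].

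Section 2 fixes the assumptions and collects the tools. Section 3 presents the method and analyzes its convergence. Section 4 gives two examples on the sharpness of the result, and Section 5 concludes.

## §2 Preliminaries

This section recalls the Newton method of [11], describes the model of the data and states three lemmas.

Write $z=(x,y)$, $v=(y,\lambda)$ and $Z=(x,y,\lambda)$, and put $q=m+p$ and $D=n+q$. The norm $\|\cdot\|$ is Euclidean, and $B_a=[-a,a]^D$. The Lagrangian is $L(z,\lambda)=c^Tx+d^Ty+\lambda^Tg(z)$, and $\nabla g(z)$ is the matrix with columns $\nabla g_i(z)$. For a point $\bar Z=(\bar z,\bar\lambda)$, the conditions used in [11] are as follows.

**(A)** $\bar Z$ is a K-K-T point, that is, $\nabla_zL(\bar Z)=0$ and $\min\{\bar\lambda,-g(\bar z)\}=0$.

**(B)** The gradients of the constraints active at $\bar z$ are linearly independent.

**(C)** $u^T\nabla^2_{zz}L(\bar Z)u>0$ for all $u\ne0$ such that $\nabla g_i(\bar z)^Tu=0$ whenever $\bar\lambda_i>0$.

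For $\rho>0$, let $\hat\lambda=[\lambda+\rho g(z)]_+$. The gradient of the augmented Lagrangian with respect to $z$ is $\nabla_zL(z,\hat\lambda)$, and the K-K-T points are the zeros of

$$\Phi(Z)=\begin{pmatrix}\nabla_zL(z,\hat\lambda)\\ \lambda-\hat\lambda\end{pmatrix}.$$

For $J\subseteq\{1,\dots,p\}$, let $\Phi_J$ be the polynomial map obtained by putting $\hat\lambda_i=\lambda_i+\rho g_i(z)$ for $i\in J$ and $\hat\lambda_i=0$ otherwise. Call $J$ *compatible* with $Z$ if $\lambda_i+\rho g_i(z)$ is nonnegative for $i\in J$ and nonpositive for $i\notin J$. In that case $\Phi(Z)=\Phi_J(Z)$. The Clarke Jacobian $\partial\Phi(Z)$ lies in the convex hull of the matrices $\Phi_J'(Z)$ with $J$ compatible (see [8]).

The method of [11], without its stopping test, has parameters $\nu\in(0,1)$ and $\zeta\in(0,\frac12)$.

**Algorithm 2.1.** Given $Z^0$, repeat the following for $k=0,1,\dots$.

Step 1 Choose $V_k\in\partial\Phi(Z^k)$ and solve $V_k\Delta^k=-\Phi(Z^k)$.

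Step 2 Find the least integer $l\ge0$ with $\|\Phi(Z^k+\nu^l\Delta^k)\|^2\le(1-2\zeta\nu^l)\|\Phi(Z^k)\|^2$, and put $Z^{k+1}=Z^k+\nu^l\Delta^k$.

**Definition 2.1.** A point $Z^0$ is a *quadratic start* for $\bar Z$ if every run of Algorithm 2.1 from $Z^0$ is well defined, takes only unit steps and converges Q-quadratically to $\bar Z$.

Our assumptions on the data are the following.

**(P1)** $\Gamma\ge2$ is an integer. The numbers $n$, $m$, $p$, $\rho$, $1/\rho$, $1/(1-2\zeta)$ and the absolute values of the entries of all $\beta_i$, $\gamma_i$, $H_i$ are at most $\Gamma$.

**(P2)** The $\beta_i$, $\gamma_i$, $H_i$ are deterministic. The $D$ entries of $(c,d,\alpha)$ are independent, and each has a unimodal density bounded by $\Gamma$.

Every problem satisfies (P1) for $\Gamma$ large enough. Condition (P2) holds, for instance, when arbitrary values of $c$, $d$, $\alpha$ receive independent Gaussian perturbations with standard deviation at least $1/\Gamma$. Throughout the paper,

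$$M=18\Gamma^4,$$

and the constants in exponents written $O(n)$ are absolute.

Let $K=\Re^m\times\Re^p_+$, with projection $\Pi_K$ and normal cone $N_K$, and let $\omega=(d,-\alpha)$. Define

$$G(x,v)=(\nabla_yL(Z),-g(z))=\omega+G_0(x,v).$$

The map $G_0$ does not involve $c$, $d$ or $\alpha$. For fixed $x$ it is affine in $v$, and its linear part is skew-symmetric. We also use the residuals

$$r_0(Z)=v-\Pi_K(v-G(x,v))=(\nabla_yL(Z),\min\{\lambda,-g(z)\}),\qquad r(Z)=(\nabla_xL(Z),r_0(Z)).$$

**Lemma 2.1.** *Under (P1), the following statements hold on $B_{5\Gamma}$ for all $c$, $d$, $\alpha$.*

*(i) The first and second derivatives of $Z\mapsto(\nabla_zL(Z),g(z))$ have norm at most $M$. Hence $r$ is $2M$-Lipschitz and $\lambda+\rho g(z)$ is $M^2$-Lipschitz.*

*(ii) $\|\Phi\|\le M^2\|r\|$ and $\|r\|\le M^2\|\Phi\|$.*

*(iii) $\|\Phi_J''\|\le M^3$ for every $J$.*

**Proof.** The entries of the first and second derivatives in (i) are bounded by $6\Gamma^3$ and $\Gamma$, respectively. Since $D\le3\Gamma$, both Frobenius norms are at most $M$.

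For (ii), note that $\lambda-\hat\lambda=\min\{\lambda,-\rho g\}$. In absolute value, each entry of this vector is within a factor $\Gamma$ of the corresponding entry of $\min\{\lambda,-g\}$. Both inequalities now follow from $\nabla_zL(z,\hat\lambda)=\nabla_zL(z,\lambda)-\nabla g(z)(\lambda-\hat\lambda)$.

In the definition of $\Phi_J$ we have $\|\hat\lambda'\|\le2\Gamma M$ and $\|\hat\lambda''\|\le\Gamma M$. As $\nabla g$ is affine, the product rule gives $\|\Phi_J''\|\le4\Gamma M^2+\Gamma M^2+\Gamma M\le M^3$. □

The next lemma is a special case of the basic theorem on resolvents of maximal monotone operators (see [15, 17]).

**Lemma 2.2.** *Let $T(v)=Av+b+N_K(v)$, where $A$ is skew-symmetric. Then $R=(I+MT)^{-1}$ is single-valued and defined on all of $\Re^q$, and both $R$ and $I-R$ are nonexpansive.*

The last lemma is the local theorem of [11], with a quadratic rate and without the threshold on $\rho$. Its proof is the standard argument of [8, 16].

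**Lemma 2.3.** *If $\bar Z$ satisfies (A)-(C) and $\rho>0$, then every point sufficiently near $\bar Z$ is a quadratic start for $\bar Z$.*

**Proof.** Let $W=\nabla^2_{zz}L(\bar Z)$ and $A=\nabla g(\bar z)$. A convex combination of the matrices $\Phi_J'(\bar Z)$, with $J$ compatible, has the form

$$V=\begin{pmatrix}W+\rho A\Lambda A^T& A\Lambda\\ -\rho\Lambda A^T& I-\Lambda\end{pmatrix},\qquad \Lambda=\mathrm{diag}(\theta_i),\quad\theta_i\in[0,1],$$

where $\theta_i=1$ if $\bar\lambda_i>0$ and $\theta_i=0$ if $g_i(\bar z)<0$. The equation $V(u,w)=0$ is equivalent to

$$Wu+Aw=0,\qquad(1-\theta_i)w_i=\rho\theta_i(A^Tu)_i,\quad i=1,\dots,p.\tag{2}$$

It implies that $w_i(A^Tu)_i\ge0$ for all $i$, that $(A^Tu)_i=0$ if $\bar\lambda_i>0$, and that $w_i=0$ for inactive $i$. Thus $u^TWu\le0$, so $u=0$ by (C), and then $w=0$ by (B). Hence the elements of $\partial\Phi(Z)$ have uniformly bounded inverses for $Z$ near $\bar Z$.

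A set $J$ compatible with such a $Z$ is also compatible with $\bar Z$. Therefore $\Phi(Z)-V(Z-\bar Z)=O(\|Z-\bar Z\|^2)$ for all $V\in\partial\Phi(Z)$. For the Newton direction $\Delta$, this gives $\|Z+\Delta-\bar Z\|=O(\|Z-\bar Z\|^2)$ and $\|Z-\bar Z\|=O(\|\Phi(Z)\|)$. It follows that $\|\Phi(Z+\Delta)\|=O(\|\Phi(Z)\|^2)$, so the unit step is accepted. □

## §3 The global method and its convergence

This section combines Algorithm 2.1 with a subdivision of the primal-dual space. One test discards boxes that contain no K-K-T point, and another recognizes quadratic starts. Condition (P1) is assumed throughout.

Let $\ell>0$, and let $Q=Q_x\times Q_v\subseteq B_{3\Gamma}$ be a closed box with center $Z^\circ=(x^\circ,v^\circ)$. We say that $Q$ has *size at most* $\ell$ if the edges of $Q_v$ are at most $\ell$ and those of $Q_x$ are at most $\ell/M^{11}$.

Let $P\subseteq\{1,\dots,q\}$ consist of the $y$-coordinates of $v$ and of those $\lambda$-coordinates that are positive throughout $Q_v$. Put $a_j=v_j^\circ$ for $j\in P$ and $a_j=0$ otherwise, and let $\delta=\ell/M^9$. The box *passes the test* $\mathrm T(\ell)$ if $\|\nabla_xL(Z^\circ)\|\le M^2\ell/2$ and the following system of linear inequalities in $v$ is solvable:

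$$\begin{gathered}v\in Q_v\cap K,\qquad (v-a)^TG(x^\circ,a)\le q\ell\delta,\\ G_j(x^\circ,v)\ge-\delta\quad(1\le j\le q),\qquad G_j(x^\circ,v)\le\delta\quad(j\in P).\end{gathered}\tag{3}$$

Thus one test costs one linear program with $q$ variables and $O(q)$ constraints.

For the second test, define

$$\mu(Z)=\min\Big\{1,\ \min_i|\lambda_i+\rho g_i(z)|,\ \sigma_{\min}(\Phi'(Z))\Big\},$$

where $\sigma_{\min}$ is the least singular value. We put $\mu(Z)=0$ if some $\lambda_i+\rho g_i(z)$ vanishes.

**Algorithm 3.1.**

Step 1 Draw $s$ uniformly from $B_\Gamma$, independently of the data. Cut $s+B_{2\Gamma}$ into $M^{11n}$ closed boxes by dividing each $x$-edge into $M^{11}$ equal parts. Let $\mathcal Q$ be this family, and set $\mathcal S=\emptyset$ and $k=0$.

Step 2 Let $\ell_k=4\Gamma2^{-k}$. For $j=1,\dots,D$ in turn, bisect every box of $\mathcal Q$ in the $j$th coordinate, and keep only the halves that pass $\mathrm T(\ell_k)$.

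Step 3 For each $Q\in\mathcal Q$ with center $Z^\circ$, check whether

$$\|\Phi(Z^\circ)\|\le\mu(Z^\circ)^2/M^4\quad\text{and}\quad\mathrm{diam}\,Q\le\mu(Z^\circ)/(2M^3).$$

If so, *accept* $Q$: remove it from $\mathcal Q$ and add $Z^\circ$ to $\mathcal S$.

Step 4 If $\mathcal Q\ne\emptyset$, increase $k$ by one and go to Step 2.

Step 5 Run Algorithm 2.1 from each point of $\mathcal S$.

We call one execution of Steps 2 and 3 a *round*. All boxes of round $k$ lie in $B_{3\Gamma}$ and have size at most $\ell_k$. Three propositions prepare the convergence theorem, and the first two of them are deterministic.

**Proposition 3.1.** *Let $Z^\circ\in B_{3\Gamma}$, $0<t\le\mu(Z^\circ)$ and $\|\Phi(Z^\circ)\|\le t^2/M^4$. Then the closed ball of radius $t/(2M^3)$ about $Z^\circ$ contains exactly one K-K-T point $\bar Z$, and the following statements hold.*

*(i) $Z^\circ$ and all points within distance $t^2/M^8$ of $\bar Z$ are quadratic starts for $\bar Z$. Their iterates satisfy $\|Z^k-\bar Z\|\le2^{-2^k}$.*

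*(ii) $\bar Z$ satisfies (B) and strict complementarity. It satisfies (C) if and only if $\bar z$ is a local minimizer.*

**Proof.** Denote the ball by $\mathcal B$. By Lemma 2.1(i), no $\lambda_i+\rho g_i$ vanishes on $\mathcal B$, so $\Phi$ equals a single $\Phi_J$ there. By Lemma 2.1(iii), $\|\Phi'(Z)-\Phi'(Z^\circ)\|\le t/2$ on $\mathcal B$. Hence

$$\|\Phi'(Z)^{-1}\|\le2/t,\qquad\|\Phi(Z)-\Phi(Z')\|\ge(t/2)\|Z-Z'\|\qquad(Z,Z'\in\mathcal B).\tag{4}$$

The map $Z\mapsto Z-\Phi'(Z^\circ)^{-1}\Phi(Z)$ is a contraction on $\mathcal B$ with factor $\frac12$, and it moves $Z^\circ$ by at most $t/M^4$. So it maps $\mathcal B$ into itself, and $\Phi$ has exactly one zero $\bar Z$ in $\mathcal B$.

Let $\mathcal W=\{Z\in\mathcal B:\|\Phi(Z)\|\le t^2/M^4\}$. By (4), all points of $\mathcal W$, including $Z^\circ$, are within $2t/M^4$ of $\bar Z$. For $Z\in\mathcal W$ and $\Delta=-\Phi'(Z)^{-1}\Phi(Z)$, Taylor's formula gives

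$$\|Z+\Delta-\bar Z\|\le(M^3/t)\|Z-\bar Z\|^2\le2t/M^4.\tag{5}$$

Thus $Z+\Delta\in\mathcal B$, and

$$\|\Phi(Z+\Delta)\|\le\tfrac12M^3\|\Delta\|^2\le(2M^3/t^2)\|\Phi(Z)\|^2\le(2/M)\|\Phi(Z)\|.\tag{6}$$

Since $4/M^2\le1-2\zeta$, the unit step is accepted, and $Z+\Delta\in\mathcal W$.

By (6), the numbers $b_k=2M^3\|\Phi(Z^k)\|/t^2$ satisfy $b_0\le\frac12$ and $b_{k+1}\le b_k^2$. Together with (4) and (5), this proves the assertions of (i) for every starting point in $\mathcal W$. Lemma 2.1 gives $\|\Phi(Z)\|\le2M^3\|Z-\bar Z\|$, so $\mathcal W$ contains the ball of radius $t^2/M^8$ about $\bar Z$.

Strict complementarity holds because $\bar\lambda_i+\rho g_i(\bar z)\ne0$ for all $i$. Since $\Phi'(\bar Z)$ is nonsingular, system (2) has only the zero solution when $\theta$ is the indicator vector of the active set. This gives (B). It also shows that the quadratic form of $\nabla^2_{zz}L(\bar Z)$ is nondegenerate on the subspace orthogonal to the active gradients. At a local minimizer this form is positive semidefinite by the second order necessary condition, so (C) holds. Conversely, (A) and (C) imply local minimality. □

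For $h>0$, define the set of approximate K-K-T points

$$\Omega(h)=\{Z\in B_{4\Gamma}:\ \|r_0(Z)\|\le h,\ \|\nabla_xL(Z)\|\le M^6h\}.$$

The next proposition shows that a box which is kept contains a point whose residual $r_0$ is much smaller than the box.

**Proposition 3.2.** *Let $Q\subseteq B_{3\Gamma}$ have size at most $\ell$. If $Q$ contains a K-K-T point, then it passes $\mathrm T(\ell)$. If it passes $\mathrm T(\ell)$, then it meets $\Omega(\ell/M^4)$.*

**Proof.** Every $v\in Q_v\cap K$ satisfies $|v_j-a_j|\le\ell$ for all $j$. By skew-symmetry,

$$(v-a)^TG(x^\circ,a)=(v-a)^TG(x^\circ,v).\tag{7}$$

Let $(\bar x,\bar v)\in Q$ be a K-K-T point. Then $G(\bar x,\bar v)\ge0$, its entries with $j\in P$ vanish, and complementarity gives $(\bar v-a)^TG(\bar x,\bar v)=0$. Also

$$\|G(x^\circ,\bar v)-G(\bar x,\bar v)\|\le M\sqrt n\,\ell/M^{11}\le\delta.$$

In view of (7), $\bar v$ solves (3). Finally, $\|\nabla_xL(Z^\circ)\|\le M\sqrt D\,\ell/2\le M^2\ell/2$.

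Conversely, suppose that $Q$ passes the test. Let $v$ solve (3), and write $G_j=G_j(x^\circ,v)$. Each of the $q$ numbers $(v_j-a_j)G_j$ is at least $-\ell\delta$, and their sum is at most $q\ell\delta$ by (7). So each of them is at most $2q\ell\delta$. For $j\notin P$ this yields

$$-\delta\le\min\{v_j,G_j\}\le\sqrt{2q\ell\delta}.$$

For $j\in P$, the $j$th entry of $r_0(x^\circ,v)$ has absolute value at most $\delta$. Since $2q^2\le M$, we obtain

$$\|r_0(x^\circ,v)\|\le q\sqrt{2\ell\delta}\le\ell/M^4.$$

Moreover, $\|\nabla_xL(x^\circ,v)\|\le M^2\ell/2+M\sqrt q\,\ell/2\le M^2\ell$. Hence $(x^\circ,v)\in\Omega(\ell/M^4)$. □

We now come to the central estimate. A direct volume comparison in $\Re^D$ would lose a factor exponential in $q$. The resolvent allows us to compare balls whose radii differ only by the factor $1+1/q$.

**Proposition 3.3.** *Suppose that (P2) holds, and let $0<h\le M^{-3}$. There is a function $X_h$ of $(c,d,\alpha)$ with*

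$$\mathbb E X_h\le e^2M^{7n}$$

*such that any subset of $\Omega(h)$ with mutual distances at least $3M^3h$ has at most $X_h$ points. Consequently, $\Omega(h)$ is covered by at most $X_h$ balls of radius $3M^3h$ with centers in $\Omega(h)$. The case $p=0$ is allowed.*

**Proof.** Put $\ell=M^3h\le1$. Define

$$T_x(v)=G_0(x,v)+N_K(v),\qquad R_x=(I+MT_x)^{-1},\qquad\Theta(x,u)=u-R_x(u-M\omega).$$

The map $(x,u)\mapsto R_x(u)$ is deterministic. It is also semialgebraic, and hence measurable. By Lemma 2.2, $\Theta(x,\cdot)$ is nonexpansive. Consider the random set

$$U=\{(x,u)\in B_{5\Gamma}:\ \|\Theta(x,u)\|\le(1+1/q)\ell,\ \ \|\nabla_xL(x,u)\|\le2M^6h\}.$$

We first show that, for every $Z_0=(x_0,v_0)\in\Omega(h)$,

$$\{x:\|x-x_0\|\le h\}\times\{u:\|u-v_0\|\le\ell\}\subseteq U.\tag{8}$$

Take $(x,u)$ in the left-hand side, and let $v_1=\Pi_K(v_0-G(Z_0))=v_0-r_0(Z_0)$. The characterization of the projection gives $r_0(Z_0)-G(Z_0)\in N_K(v_1)$. Therefore

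$$b:=G(x,v_1)-G(Z_0)+r_0(Z_0)\in\omega+T_x(v_1),\qquad\|b\|\le3Mh.$$

This means that $v_1=R_x(v_1+Mb-M\omega)$, or equivalently $\Theta(x,v_1+Mb)=Mb$. By nonexpansiveness and $7q\le M$,

$$\|\Theta(x,u)\|\le M\|b\|+\|u-v_1-Mb\|\le\ell+h+6M^2h\le(1+1/q)\ell.$$

Also $\|\nabla_xL(x,u)\|\le M^6h+M(h+\ell)\le2M^6h$. This proves (8).

The sets in (8) are disjoint for points $Z_0$ at mutual distances at least $3\ell$. If $\kappa_j$ denotes the volume of the unit ball in $\Re^j$, the number of such points is therefore at most

$$X_h:=\frac{\mathrm{vol}\,U}{\kappa_nh^n\,\kappa_q\ell^q}.$$

It remains to estimate $\mathbb E\,\mathrm{vol}\,U$. For fixed $(x,u)$, the first inequality defining $U$ depends only on $\omega$, and the second depends only on $c$. The two events are independent, and the second has probability at most $\Gamma^n\kappa_n(2M^6h)^n$.

Let $f$ be the density of $\omega$, and put

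$$f^*(w)=\sup\{f(w+w'):\|w'\|_\infty\le5\Gamma/M\}.$$

Consider a unimodal density on $\Re$ bounded by $\Gamma$, and take its supremum over a moving interval of half-length $\tau$. Within distance $\tau$ of the mode this supremum is at most $\Gamma$. On each side of that range it is a translate of the corresponding tail of the density. Its integral is thus at most $1+2\tau\Gamma$. Since $f$ is a product of such densities,

$$\int f^*(w)\,dw\le(1+10\Gamma^2/M)^q\le e.$$

Now fix $x$ and substitute $\omega=w+u/M$, so that $\Theta(x,u)=u-R_x(-Mw)$. By Fubini's theorem,

$$\begin{aligned}&\int_{\|u\|_\infty\le5\Gamma}\mathbb P\{\|\Theta(x,u)\|\le(1+1/q)\ell\}\,du\\ &\qquad\le\int f^*(w)\,\mathrm{vol}\{u:\|u-R_x(-Mw)\|\le(1+1/q)\ell\}\,dw\ \le\ e^2\kappa_q\ell^q.\end{aligned}$$

Integrating over $x\in[-5\Gamma,5\Gamma]^n$, we get $\mathbb EX_h\le e^2(20\Gamma^2M^6)^n\le e^2M^{7n}$. The covering is obtained from a maximal subset of $\Omega(h)$ with mutual distances at least $3M^3h$. □

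**Corollary 3.1.** *Suppose that (P2) holds, and let $0<t\le M^{-7}$. With probability at least $1-M^{7n+10}t$,*

$$\mu(Z)\ge t\quad\text{for all }Z\in B_{3\Gamma}\text{ with }\|\Phi(Z)\|\le t^2.\tag{9}$$

**Proof.** If (9) fails at a point $Z$, then one of the following two cases occurs.

*Case 1.* $|\lambda_i+\rho g_i(z)|\le2M^2t$ for some $i$. Since $|\min\{\lambda_i,-\rho g_i(z)\}|\le t^2$, we have $|\lambda_i|\le3M^2t$ and $|g_i(z)|\le M^3t$.

Delete the $i$th constraint and its multiplier. In the reduced problem, the remaining point has residual at most $M^2t^2+3M^3t\le M^4t$. So it lies in the set $\Omega(M^4t)$ of that problem, which does not depend on $\alpha_i$.

Condition on all data except $\alpha_i$, and cover this set by balls of radius $3M^7t$ as in Proposition 3.3. The value of $g_i-\alpha_i$ at $z$ differs by at most $3M^8t$ from its value at one of the centers. Thus each ball accounts for an interval of values of $\alpha_i$ of length at most $8M^8t$. Taking expectations and summing over $i$, we see that Case 1 has probability at most

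$$p\cdot8\Gamma M^8t\cdot e^2M^{7n}\le M^{7n+9}t.$$

*Case 2.* $|\lambda_i+\rho g_i(z)|>2M^2t$ for all $i$, and $\|\Phi'(Z)u\|<t$ for some unit vector $u$. On the segment $\{Z+\tau u:|\tau|\le t\}$, the map $\Phi$ equals a single $\Phi_J$. Hence

$$\|\Phi(Z+\tau u)\|\le2t^2+\tfrac12M^3t^2\le M^3t^2.$$

By Lemma 2.1(ii), the segment lies in $\Omega(h)$ with $h=M^5t^2$. It contains at least $2/(3M^8t)$ points with mutual distances at least $3M^3h$, so $X_h\ge2/(3M^8t)$. By Markov's inequality, this has probability at most $\frac32e^2M^{7n+8}t\le M^{7n+9}t$.

The sum of the two bounds is at most $M^{7n+10}t$. □

We can now prove the main result. Part (a) holds for all data and needs no strict complementarity. Parts (b)-(d) assume no regularity condition.

**Theorem 3.1.** *Suppose that (P1) holds.*

*(a) Let $c$, $d$, $\alpha$ be arbitrary. Every point of $\mathcal S$ is a quadratic start for a K-K-T point, with error at most $2^{-2^k}$ after $k$ Newton steps. If Algorithm 3.1 reaches Step 5, then $\mathcal S$ contains a quadratic start for every K-K-T point in $B_\Gamma$. Whether or not it reaches Step 5, each $\bar Z\in B_\Gamma$ satisfying (A)-(C) has, after finitely many rounds, a quadratic start in $\mathcal S$ or among the centers of the boxes of $\mathcal Q$.*

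*Suppose in addition that (P2) holds, and let $\eta\in(0,1)$.*

*(b) The expected number of K-K-T points in $B_\Gamma$ is at most $e^2M^{7n}$.*

*(c) With probability at least $1-\eta$, every K-K-T point $\bar Z\in B_\Gamma$ has the following properties. It satisfies (B) and strict complementarity, and it satisfies (C) if $\bar z$ is a local minimizer. Every point within distance $\eta^2M^{-14n-28}$ of $\bar Z$ is a quadratic start for $\bar Z$.*

*(d) Algorithm 3.1 reaches Step 5 with probability one. With probability at least $1-\eta$, the number of linear programs, the number of checks in Step 3 and the cardinality of $\mathcal S$ are all at most*

$$\Gamma^{O(n)}\,\eta^{-1}\log(2/\eta).$$

**Proof.** (a) The first assertion is Proposition 3.1 with $t=\mu(Z^\circ)$. Let $\bar Z\in B_\Gamma$ be a K-K-T point. It lies in $s+B_{2\Gamma}$, and by Proposition 3.2 no box containing it is discarded in Step 2.

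If such a box is accepted, then $\bar Z$ is the unique K-K-T point of Proposition 3.1, so the center of the box is a quadratic start for $\bar Z$. This must happen if $\mathcal Q$ becomes empty. If it never happens, then $\mathcal Q$ contains a box around $\bar Z$ in every round, and the diameters of these boxes tend to zero. Under (A)-(C), Lemma 2.3 then applies.

(b) The K-K-T points in $B_\Gamma$ belong to every $\Omega(h)$. Any finite set of them has mutual distances at least $3M^3h$ for small $h$. Hence their number is at most $\liminf_{j\to\infty}X_{1/j}$, and Fatou's lemma gives the bound.

(c) Let $t=\eta M^{-7n-10}$. By Corollary 3.1, (9) holds with probability at least $1-\eta$. In that event, apply Proposition 3.1 with $Z^\circ=\bar Z$, and note that $t^2/M^8=\eta^2M^{-14n-28}$.

(d) We first bound the number of rounds. Let $t=\frac12\eta M^{-7n-10}$, so that (9) holds with probability at least $1-\eta/2$. By Proposition 3.2, a box that enters Step 3 in round $k$ contains a point with $\|r\|\le2M^2\ell_k$. By Lemma 2.1, its center satisfies

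$$\|\Phi(Z^\circ)\|\le M^2\big(2M^2\ell_k+2M\sqrt D\,\ell_k\big)\le M^5\ell_k.$$

Suppose that (9) holds and $\ell_k\le t^2/M^9$. Then $\|\Phi(Z^\circ)\|\le t^2/M^4$, $\mu(Z^\circ)\ge t$ and $\mathrm{diam}\,Q\le t/(2M^3)$, so every box is accepted. Thus, with probability at least $1-\eta/2$, the number of rounds is at most a deterministic number

$$k_\eta=O(n\log\Gamma+\log(2/\eta)).$$

As $\eta$ is arbitrary, Step 5 is reached almost surely.

Next we bound the expected work in round $k$. Put $h=\ell_k/M^4\le M^{-3}$. Consider the grid with a vertex at $s$ whose cells have $v$-edges $\ell_{k+1}$ and $x$-edges $\ell_{k+1}/M^{11}$. After each of the $D$ bisections in Step 2, the boxes kept are unions of closed cells of this grid. They have disjoint interiors, and each of them meets $\Omega(h)$. So their number is at most the number $Y_k$ of cells that meet $\Omega(h)$.

Fix the data. By Proposition 3.3, $\Omega(h)$ is covered by at most $X_h$ cubes of edge $6M^3h=12\ell_{k+1}/M$, and these cubes do not depend on $s$. The number $2\Gamma$ is an integer multiple of both mesh widths. Hence the coordinates of $s$ are independent and uniform modulo the mesh widths, and the expected number of cells that meet one such cube is

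$$(1+12/M)^q(1+12M^{10})^n\le eM^{11n}.$$

It follows that $\mathbb EY_k\le e^3M^{18n}$ for every $k$.

Each box gives rise to two tests at the next bisection, and there are $M^{11n}$ boxes initially. So the expected number of tests in any round is at most $2De^3M^{18n}\le M^{18n+1}$. By Markov's inequality, the first $k_\eta$ rounds use at most $2k_\eta M^{18n+1}/\eta$ tests with probability at least $1-\eta/2$. Every box checked in Step 3 has just passed a test, so the same bound applies to the checks and to $|\mathcal S|$. Combining this with the bound on the number of rounds proves (d). □

The cube $B_\Gamma$ also restricts the multipliers. For global minimizers this restriction can be removed.

**Corollary 3.2.** *Suppose that (P1) and (P2) hold, and let $\eta\in(0,1)$. Run Algorithm 3.1 with $\Gamma'=\lceil16\Gamma^5/\eta\rceil$ in place of $\Gamma$. With probability at least $1-\eta$, both of the following statements hold.*

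*(i) Step 5 is reached after $(\Gamma/\eta)^{O(n)}$ linear programs.*

*(ii) If $\|(c,d)\|_\infty\le\Gamma$, then every global minimizer $\bar z$ of (1) with $\|\bar z\|_\infty\le\Gamma$ has a unique multiplier $\bar\lambda$, and $\mathcal S$ contains a quadratic start for $(\bar z,\bar\lambda)$.*

**Proof.** By Sard's theorem, almost surely $-(\alpha_i)_{i\in J}$ is a regular value of $z\mapsto(g_i(z)-\alpha_i)_{i\in J}$ for every nonempty $J$. Then (B) holds at all feasible points, and each minimizer has a unique multiplier. By Theorem 3.1, applied with $\Gamma'$ and $\eta/2$, it suffices to show that a multiplier as in (ii) has an entry larger than $\Gamma'$ with probability at most $\eta/2$.

Fix all data except $\alpha_i$, with $\|(c,d)\|_\infty\le\Gamma$, and define

$$\psi(\alpha_i)=\inf\{c^Tx+d^Ty:\ g(z)\le0,\ \|z\|_\infty\le2\Gamma\}.$$

This function is nondecreasing, and its finite values lie in $[-4\Gamma^3,4\Gamma^3]$. On the interval where it is finite, it is therefore differentiable almost everywhere, with $\int\psi'\le8\Gamma^3$.

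Let $\bar z$ be a minimizer as in (ii) that satisfies (B) and has $\bar\lambda_i>0$. By (B), there is a smooth curve $z(\tau)$ with $z(0)=\bar z$ along which $g_i=-\tau$ and the other active constraints remain zero. For small $|\tau|$, the point $z(\tau)$ is feasible in the definition of $\psi(\alpha_i+\tau)$. The K-K-T condition then gives

$$\psi(\alpha_i+\tau)\le\psi(\alpha_i)+\bar\lambda_i\tau+o(\tau).$$

This holds for both signs of $\tau$, so $\psi'(\alpha_i)=\bar\lambda_i$ whenever the derivative exists.

Hence the values of $\alpha_i$ for which $\bar\lambda_i>\Gamma'$ have measure at most $8\Gamma^3/\Gamma'$, and so probability at most $8\Gamma^4/\Gamma'$. Summing over $i$ gives at most $8\Gamma^5/\Gamma'\le\eta/2$. □

## §4 Examples

The two examples below show which features of Theorem 3.1 are necessary. In both we take $\rho=1$ and $\zeta=\frac14$.

**Example 4.1** (the exponent must be linear in $n$). Let $k\ge\max\{n,2\}$ and $m=n(k+1)$. For $a=1,\dots,n$ and $j=0,\dots,k$, impose

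$$1-(x_a-j)y_{aj}\le0,\qquad-4\le y_{aj}\le4,\qquad0\le x_a\le k.$$

Add independent uniform variables on $[-0.1,0.1]$ to all constant terms, and let the costs be independent and uniform on $[-1,1]$. Then (P1) and (P2) hold with $\Gamma=18m\le36k^2$.

Every feasible point satisfies $|x_a-j|\ge0.9/4.1>0.2$, so the bounds on $x$ are inactive. Fix $(j_1,\dots,j_n)\in\{0,\dots,k-1\}^n$. The feasible points with $j_a<x_a<j_a+1$ for all $a$ form a compact, relatively open part of the feasible set. This part contains the point $\hat z$ given by $\hat x_a=j_a+\frac12$ and $\hat y_{aj}=3\,\mathrm{sign}(\hat x_a-j)$. Hence it contains a local minimizer $z$.

Put $u=\hat z-z$, so that $\|u\|_\infty\le3$. An active bound on $y$ has derivative at most $-0.9$ in the direction $u$. For an active bilinear constraint with constant term $\alpha\in[0.9,1.1]$, we have $|x_a-j||y_{aj}|=\alpha$, and the derivative is at most

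$$2\alpha-\tfrac12|y_{aj}|-3|x_a-j|\le2\alpha-\sqrt{6\alpha}\le-\tfrac13.$$

So the Mangasarian-Fromovitz condition holds, and $z$ has a multiplier $\lambda$. Multiplying $\nabla_zL=0$ by $u$ gives $\sum_i\lambda_i\le9(n+m)\le\Gamma$.

For every realization, $B_\Gamma$ thus contains the K-K-T points of at least $k^n\ge(\sqrt\Gamma/6)^n$ local minimizers. The exponents in Theorem 3.1(b) and (d) therefore cannot be replaced by $o(n)$. By Theorem 3.1(c), almost surely all these points satisfy (A)-(C), and each attracts Algorithm 2.1 from a neighborhood. So conditions (A)-(C) at one point do not make Algorithm 2.1 converge to that point from an arbitrary start.

**Example 4.2** (the perturbation cannot be dropped). This example uses the tent map expansion of the parabola (see [22]). Let $n=1$ and $y=(y_0,\dots,y_{k+1})$. For $j=1,\dots,k$, put $a_j=2y_{j-1}-y_j$ and $b_j=2-2y_{j-1}-y_j$. Consider the problem

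$$\begin{array}{ll}\min&F=y_0+y_{k+1}-\sum_{j=1}^k4^{-j}y_j\\ \text{s.t.}&y_{k+1}+xy_0\ge0,\quad y_0-x\ge0,\quad0\le y_k\le1,\quad a_j\ge0,\ b_j\ge0\ \ (j=1,\dots,k).\end{array}$$

It satisfies (P1) with $\Gamma=2k+4$. The identity

$$a_jb_j=4y_{j-1}(1-y_{j-1})-y_j(1-y_j)-y_j$$

telescopes to

$$F=(y_{k+1}+xy_0)+y_0(y_0-x)+\sum_{j=1}^k4^{-j}a_jb_j+4^{-k}y_k(1-y_k).\tag{10}$$

The constraints imply $0\le y_j\le1$ for $j\le k$, so $F\ge0$ on the feasible set. Equality holds at the $2^k$ points

$$x=y_0=i2^{-k},\qquad y_j=\min\{2y_{j-1},2-2y_{j-1}\}\ \ (1\le j\le k),\qquad y_{k+1}=-y_0^2,$$

where $i=1,\dots,2^k$. Differentiating (10) at such a point exhibits multipliers in $[0,1]$. Hence, without (P2), a problem with $n=1$ can have $2^{\Gamma/2-2}$ K-K-T points in $B_\Gamma$ with distinct primal parts. No polynomial bound as in Theorem 3.1(b) or (d) is then possible.

## §5 Conclusions

The semismooth Newton method of [11] has been equipped with a subdivision procedure that supplies its starting points. When the costs and the constant terms are independent with bounded unimodal densities, the combined method almost surely finds every K-K-T point in a prescribed cube and converges to each of them quadratically. It needs no regularity assumption and no threshold on the penalty parameter. With high probability, its cost is polynomial in the larger block and in the number of constraints, with a degree proportional to the size of the smaller block. This dependence is unavoidable for any method that lists all these points.

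The bounds count linear programs and matrix computations in exact arithmetic, and they are polynomial only for bounded $n$. The constants in the exponents are large and have not been optimized, and no numerical experiments are reported. A practical implementation would need an adaptive choice of the shape of the boxes, which is left for future work.
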